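# A Nearly Tight Lower Bound for Linearly Convergent Conditional Gradient Algorithms with Inexact Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional gradient algorithm of Garber and Hazan minimizes a smooth and strongly convex function over a polytope in $\mathbb R^n$ in $O(n\kappa\mu^2\log(1/\epsilon))$ iterations. Here $\kappa$ is the condition number of the function and $\mu$ is a geometric parameter of the polytope. With exact gradients, cutting-plane methods remove the polynomial dependence on both parameters. The Garber–Hazan algorithm, however, needs much less than an exact gradient. We ask whether its rate is optimal for the information it uses, and show that its exponents in $\kappa$ and $\mu$ are.

Suppose that gradients are reported with an error of at most a fixed, arbitrarily small fraction of the Frank–Wolfe gap. Our main result is that every randomized algorithm then needs $(\kappa\mu^2)^{1-o(1)}\log(1/\epsilon)$ queries, even over a known box of dimension $(\kappa\mu^2)^{o(1)}$. Thus neither acceleration nor cutting planes give a polynomial improvement. A matching upper bound holds even if each query reveals only an approximate Frank–Wolfe vertex. We deduce a nearly tight bound for black-box local linear optimization oracles, and show that the classical $1/t$ rate is nearly optimal under such errors already in dimension $t^{o(1)}$.

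## 1 Introduction

Conditional gradient methods [7, 11] replace projections by linear optimization over the domain. On polytopes, suitable variants converge linearly, at a rate governed by two condition numbers, one for the objective and one for the polytope. In the algorithm of Garber and Hazan [8] they enter through the product
$$\Lambda=\kappa\mu^2 .$$

The lower bound in [8] does not address this product. It concerns the simplex, where $\Lambda=O(1)$, and it expires after $n/2$ iterations. There is a good reason for this. An algorithm that receives exact gradients can run a cutting-plane method and finish after $O(n\log(1/\epsilon))$ queries, so in that model no lower bound can grow polynomially with $\Lambda$ in low dimension.

Yet Algorithm 2 of [8] has an unusual property: it never reads the gradient. Its step size and radii are fixed in advance, and it performs no line search. It hands the gradient to a *local linear optimization oracle* (LLOO) and moves toward the answer. As we will see, it also keeps its rate when the gradient is perturbed by a constant fraction of the Frank–Wolfe gap. This suggests the following question.

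> Can any algorithm with the same kind of access to the objective improve the dependence on $\kappa\mu^2$?

We show that no polynomial improvement is possible. The algorithm may know the polytope, use randomness, and perform unlimited computation. The dimension of our instances is subpolynomial in $\Lambda$, so the lower bound exceeds every polynomial in the dimension. Table 1 lists the results.

| Setting | Previous | This paper |
|---|---|---|
| Upper bound, approximate vertex only | $1/\epsilon$ [13] | $n^2\Lambda\log(1/\epsilon)$ |
| Lower bound, strongly convex | $n$ [8] | $\Lambda^{1-o(1)}\log(1/\epsilon)$, with $n=\Lambda^{o(1)}$ |
| Lower bound, smooth and convex | $1/\epsilon$, with $n\gtrsim1/\epsilon$ [11, 14] | $\epsilon^{-1+o(1)}$, with $n=\epsilon^{-o(1)}$ |
| Black-box LLOO with parameter $\rho$ and bounded radii | upper bound $\kappa\rho^2\log(1/\epsilon)$ [8] | lower bound $(\kappa\rho^2)^{1-o(1)}\log(1/\epsilon)$ |

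**Table 1.** Number of queries needed for error $\epsilon$. The earlier lower bounds count exact linear optimization steps. Ours count queries to the oracles of Section 2.1, and linear optimization is free.

### 1.1 Related work

**Linear convergence over polytopes.** Rates of the same form as in [8] are known for away-step and pairwise methods, with $\mu$ expressed through the pyramidal width [12], the vertex–facet distance [1] or the facial distance [18]. Oracles that attain a fixed fraction of the Frank–Wolfe gap were analyzed in [13], and related relaxations underlie lazy methods [3]. Wang, Qi and Zhang [21] gave a linearly convergent method that avoids the search for an away vertex. With an exact vertex, the step in our Lemma 2 is essentially their simplex oracle. What we add to it is a correction for approximate vertices. The exact local linear step, with $\rho=1$, is studied in [6, 19].

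**Faster methods with exact gradients.** Gradient sliding [15] needs only $O(\sqrt\kappa\log(1/\epsilon))$ gradients, and [5] obtains acceleration after a burn-in phase. Halbey, Welzel and Pokutta [10] obtain $\tilde O(n)$ gradient queries and $\tilde O(n^2)$ linear optimization steps on every compact convex set, with logarithmic dependence on the accuracy. Our result shows that the global gradient complexities of [10, 15] cannot survive errors proportional to the gap.

**Lower bounds.** The bounds of [8, 11, 14] need a dimension at least proportional to the number of queries. So does the bound of Guzmán and Nemirovski [9], which rules out acceleration on the cube. The closest result we know is that of Vasin and Gasnikov [20]. They rule out the accelerated rate for linear-span methods under Euclidean relative gradient errors, using quadratics with affine oracles. An unrestricted algorithm can learn an affine oracle in $n+1$ queries, so our question needs different instances. To our knowledge, no earlier lower bound for all algorithms grows polynomially with $\mu$ in subpolynomial dimension.

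Our building block is Nemirovski's maximum of shifted linear functions [16], smoothed in the spirit of [9]. The idea of multiplying the number of queries by nesting problems at decreasing scales appears in Blanchard's lower bounds for memory-constrained feasibility problems [2]. Here memory is unlimited, and the nested problems must fit into a single smooth convex function.

### 1.2 Paper Structure

Section 2 defines the oracles and Section 3 describes the results informally. Section 4 proves the upper bounds. Section 5 constructs the hard function and contains the main technical work. Section 6 derives the lower bound and its corollaries.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B_r(x)$ for a closed Euclidean ball. The objective $f$ is $\beta$-smooth and $\sigma$-strongly convex, and $\kappa=\beta/\sigma$. Its minimizer over the polytope $\mathcal P\subset\mathbb R^n$ is $x^*$, and $f^*=f(x^*)$.

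We use the geometric parameters of [8]. Normalize the inequalities describing $\mathcal P$ to have unit normals. Then $D$ is the diameter of $\mathcal P$, and $\xi$ is the smallest positive slack of a vertex in an inequality. The number $\psi\ge1$ is the largest spectral norm of a matrix whose rows are linearly independent normals, and $\mu=\psi D/\xi$. For a box, $\psi=1$ and $\xi$ is the shortest side.

### 2.1 Feedback models

For $c\in\mathbb R^n$ and $x\in\mathcal P$, let
$$\|c\|_{\mathcal P}=\max_{u,v\in\mathcal P}c\cdot(u-v),\qquad \operatorname{gap}(x)=\max_{v\in\mathcal P}\nabla f(x)\cdot(x-v).$$

**Definition 1.** Let $\delta,\theta\in(0,1]$. On a query $x\in\mathcal P$:

1. A *$\delta$-gradient oracle* returns $g$ with $\|g-\nabla f(x)\|_{\mathcal P}\le\delta\operatorname{gap}(x)$.
2. A *$\theta$-vertex oracle* returns a vertex $v$ with $\nabla f(x)\cdot(x-v)\ge\theta\operatorname{gap}(x)$.
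3. A *$\theta$-LLOO with parameter $\rho\ge1$* also receives a radius $r$. It returns $p\in\mathcal P$ such that $\|p-x\|\le\rho r$ and
$$\nabla f(x)\cdot(x-p)\ge\theta\,\nabla f(x)\cdot(x-y)\quad\text{for all }y\in\mathcal P\cap\mathbb B_r(x).$$

A $1$-LLOO is the oracle of [8], applied to the gradient. Minimizing the answer of a $\delta$-gradient oracle over $\mathcal P$ implements a $(1-\delta)$-vertex oracle. Lower bounds for the first oracle therefore apply to the second.

An algorithm knows $\mathcal P$, $\beta$, $\sigma$, a point $x_1\in\mathcal P$ and a bound $C_1\ge f(x_1)-f^*$. It learns about $f$ only through its oracle, and only queries are counted. The oracle may choose any valid answer, as a function of the queries made so far.

## 3 Our Results

**The optimal linear rate.** Fix $\delta,\theta\in(0,1)$. With a $\delta$-gradient oracle or a $\theta$-vertex oracle, the worst-case number of queries in dimension $\Lambda^{o(1)}$ is
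$$(\kappa\mu^2)^{1\pm o(1)}\log(1/\epsilon)$$
for small $\epsilon$ (Theorems 1 and 3). The lower bound holds for every division of $\Lambda$ between $\kappa$ and $\mu^2$ in which both exceed a subpolynomial threshold.

**The role of accuracy.** The same lower bound holds when $\delta=\Lambda^{-o(1)}$. On the other hand, an error $\delta\le1/(4(n+1)\sqrt\Lambda)$ is small enough for cutting planes to work (Theorem 2).

**Consequences.** The $1/t$ rate of the basic conditional gradient method is nearly optimal for a $\delta$-gradient oracle on a cube of dimension $t^{o(1)}$ (Corollary 1). The black-box bound $O(\kappa\rho^2\log(1/\epsilon))$ of [8] is nearly optimal even for a $1$-LLOO, provided the radii are bounded in advance (Corollary 2).

We do not determine the optimal power of $n$. Our lower bounds also do not cover the exact vertex oracle, $\theta=1$.

## 4 Linear Convergence with Inexact Feedback

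The following is Algorithm 2 of [8], with its parameters adjusted for $\theta$.

> **Algorithm 1.** Input: a $\theta$-LLOO with parameter $\rho$.
>
> Set $\alpha=\theta/(2\kappa\rho^2)$. For $t=1,2,\dots$:
> 1. Set $C_t=C_1e^{-\alpha\theta(t-1)/2}$ and $r_t=\sqrt{2C_t/\sigma}$.
> 2. Query $(x_t,r_t)$ and receive $p_t$.
> 3. Set $x_{t+1}=x_t+\alpha(p_t-x_t)$.

**Theorem 1.** *Algorithm 1 satisfies*
$$f(x_{t+1})-f^*\le C_1\exp\left(-\frac{\theta^2t}{4\kappa\rho^2}\right).$$
*Each iteration can be implemented with one query to a $\theta$-vertex oracle, with $\rho=(n+1)D/\xi\le(n+1)\mu$. For $\delta<1/2$ it can also be implemented with one query to a $\delta$-gradient oracle, with $\theta=1-2\delta$ and $\rho=\sqrt n\mu$.*

We first construct the two local oracles. Write $x=\sum_i\lambda_iv_i$ as a convex combination of at most $n+1$ vertices, and put $c=\nabla f(x)$.

**Lemma 1.** *For each $y\in\mathcal P$ there are $z\in\mathcal P$ and numbers $0\le\Delta_i\le\min\{\lambda_i,\|x-y\|/\xi\}$ with $x-y=\sum_i\Delta_i(v_i-z)$.*

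*Proof.* Lemma 5 of [8] gives such a representation with $0\le\Delta_i\le\lambda_i$ and the following property: whenever $\Delta_i>0$, some inequality is tight at $z$ and not at $v_i$. If $a$ is its unit normal, then
$$\|x-y\|\ge a\cdot(y-x)=\sum_j\Delta_j\,a\cdot(z-v_j)\ge\Delta_i\xi.\qquad\square$$

**Lemma 2.** *Let $v$ be the answer of a $\theta$-vertex oracle at $x$. Put $\hat\lambda_i=\min\{\lambda_i,r/\xi\}$ and $\Delta=\sum_i\hat\lambda_i$. Then*
$$p=x+\sum_i\big(\theta\hat\lambda_i+(1-\theta)\Delta\lambda_i\big)(v-v_i)$$
*is a valid answer of a $\theta$-LLOO with $\rho=(n+1)D/\xi$.*

*Proof.* The $i$th coefficient is at most $\lambda_i$, so $p\in\mathcal P$. The coefficients sum to $\Delta\le(n+1)r/\xi$, so $\|p-x\|\le\rho r$.

Let $c^*=\min_{u\in\mathcal P}c\cdot u$. Then $c\cdot v-c^*\le(1-\theta)\operatorname{gap}(x)$, and hence
$$c\cdot(x-p)=\theta\sum_i\hat\lambda_i(c\cdot v_i-c^*)+(1-\theta)\Delta\operatorname{gap}(x)-\Delta(c\cdot v-c^*)\ge\theta\sum_i\hat\lambda_i(c\cdot v_i-c^*).$$
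For $y\in\mathcal P\cap\mathbb B_r(x)$, Lemma 1 gives $\Delta_i\le\hat\lambda_i$. The last sum is therefore at least $c\cdot(x-y)$. $\square$

**Lemma 3.** *For $\delta<1/2$, Algorithm 4 of [8], applied to the answer $g$ of a $\delta$-gradient oracle, is a $(1-2\delta)$-LLOO with $\rho=\sqrt n\mu$.*

*Proof.* Let $\Delta=\min\{1,\sqrt n\psi r/\xi\}$. Let $Y$ consist of the points $x+\sum_i\Delta_i(z-v_i)$ with $z\in\mathcal P$, $0\le\Delta_i\le\lambda_i$ and $\sum_i\Delta_i\le\Delta$. By Lemmas 4, 7 and 8 of [8], the set $Y$ contains $\mathcal P\cap\mathbb B_r(x)$, the output $p$ minimizes $g\cdot y$ over $Y$, and $\|p-x\|\le\rho r$.

Let $J=\max_{y\in Y}c\cdot(x-y)$. The choice $\Delta_i=\Delta\lambda_i$ shows that $J\ge\Delta\operatorname{gap}(x)$. Thus $|(g-c)\cdot(x-y)|\le\delta\Delta\operatorname{gap}(x)\le\delta J$ on $Y$, and $c\cdot(x-p)\ge(1-2\delta)J$. $\square$

*Proof of Theorem 1.* We follow the induction in [8]. If $f(x_t)-f^*\le C_t$, then $\|x_t-x^*\|\le r_t$. Smoothness, the oracle guarantee and convexity give
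$$f(x_{t+1})-f^*\le(1-\alpha\theta)C_t+\tfrac\beta2\alpha^2\rho^2r_t^2=(1-\alpha\theta/2)C_t\le C_{t+1}.$$
Lemmas 2 and 3 provide the implementations. $\square$

### 4.1 Polynomially small errors

Some lower limit on the error is necessary for our lower bound to hold.

**Theorem 2.** *Let $G_0=\max_{x\in\mathcal P}\|\nabla f(x)\|_{\mathcal P}$ and $0<\epsilon\le G_0$. If $\delta\le1/(4(n+1)\sqrt\Lambda)$, then $O(n\log(4G_0/\epsilon))$ queries to a $\delta$-gradient oracle suffice for error $\epsilon$.*

*Proof.* Let $g$ be the answer at $x$ and $h=f(x)-f^*$. Smoothness along the segment to a Frank–Wolfe vertex gives $\operatorname{gap}(x)\le\max\{2h,D\sqrt{2\beta h}\}$. By Lemma 1 and $\|x-x^*\|\le\sqrt{2h/\sigma}$,
$$|(g-\nabla f(x))\cdot(x-x^*)|\le\delta\operatorname{gap}(x)\min\Big\{1,\tfrac{n+1}{\xi}\sqrt{2h/\sigma}\Big\}\le2\delta(n+1)\sqrt\Lambda\,h .$$
Hence $g\cdot(x-x^*)\ge h/2$. In particular, we may stop if $\|g\|_{\mathcal P}=0$.

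Run the center-of-gravity method in the affine hull of $\mathcal P$, with cuts $g_t\cdot(x_t-y)\ge0$. Suppose some $y\in\mathcal P$ has $g_t\cdot(x_t-y)>\epsilon/2$ for all $t$. Since $\|g_t\|_{\mathcal P}\le2G_0$, the set $y+\frac{\epsilon}{4G_0}(\mathcal P-y)$ survives every cut. Each cut removes at least a $1/e$ fraction of the volume (see [4]), so this is impossible after the stated number of queries.

Linear programming duality then gives convex weights $w_t$ with $\sum_tw_t\,g_t\cdot(x_t-y)\le\epsilon/2$ on $\mathcal P$, an accuracy certificate in the sense of [17]. Taking $y=x^*$ shows that $\sum_tw_tx_t$ has error at most $\epsilon$. $\square$

## 5 Construction of a Hard Function

We begin with the idea. Nemirovski's function is a maximum of $m$ linear pieces, whose random directions must be discovered in order. If the directions have disjoint supports, mixing them does not reduce the $\ell_1$ norm of the gradient. We attach to each piece an independent copy of the whole construction, whose values are $8m$ times smaller and whose gradient counts $W$ times more in the norm of the box. Until this copy is solved, the direction of the piece above it is within the permitted error and can be withheld. Each level thus multiplies the number of queries by $m$, and multiplies $\Lambda$ by only $8W^2m$.

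Fix $\delta\in(0,1]$ and an integer $k\ge2$, and set
$$W=\lceil52/\delta\rceil,\quad m=W^k,\quad\gamma=(8m)^{-1/2},\quad a_l=\gamma^{l-1},\quad b=m^{16},\quad n=kmb .$$
Split the coordinates into $k$ *levels*, and each level into $m$ *blocks* of $b$ coordinates. Write $c^{(l)}$ for the restriction of $c$ to level $l$, and define
$$\nu_l(c)=\frac{\|c^{(l)}\|_1}{a_l\sqrt b},\qquad N(c)=\sum_{l=1}^kW^l\nu_l(c).$$
We will often use $\sum_lW^l\le2m$. Call $g$ *accurate* for $c$ if $N(g-c)\le\frac\delta4N(c)$. This section proves the following lemma, in which the implied constants are absolute.

**Lemma 4.** *There are numbers $Q\ge m^k$, $L=2m^{24}$ and $0<q\le d$, with $1/d$ and $\log(1/q)$ at most $m^{O(1)}$, a random function $\phi$ with minimizer $\zeta$, and a rule for answering $Q$ queries, with the following properties.*

1. *The function $\phi$ is $\frac12$-strongly convex and $L$-smooth on $\mathbb R^n$. It equals $\frac12\|y\|^2$ outside $\mathbb B_1(0)$, and equals $\frac12\|y-\zeta\|^2$ plus a constant on $\mathbb B_q(\zeta)$. Also $\mathbb B_d(\zeta)\subseteq\mathbb B_1(0)$.*
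2. *For any deterministic strategy making $Q$ queries in $\mathbb R^n$, with probability at least $3/4$, every query $y$ lies outside $\mathbb B_d(\zeta)$ and receives an answer accurate for $\nabla\phi(y)$.*

### 5.1 A tree of smoothed maxima

For $X\in\mathbb R^m$ let
$$M(X)=\max\Big\{w\cdot X-\tfrac12\|w\|^2:\ w\ge0,\ \textstyle\sum_jw_j\le1\Big\}.$$
This function is convex and nondecreasing, and $\nabla M(X)$ is the Euclidean projection of $X$ onto the set of feasible $w$. Thus $\partial_jM(X)=(X_j-t)_+$ for some $t\ge0$, where $t=0$ unless these entries sum to one. The following facts are immediate.

- **(M1)** $0\le M(X)\le\max\{0,\max_jX_j\}$.
- **(M2)** $|M(X)-M(X')|\le\|X-X'\|_\infty$ and $\|\nabla M(X)-\nabla M(X')\|_1\le m\|X-X'\|_\infty$.
- **(M3)** If $X_j\le X_i-1$ for some $i$, then $\partial_jM(X)=0$. If some $X_i\ge1$, then $\sum_j\partial_jM(X)=1$.

Consider the tree of words $\tau$ over $[m]$ of length $|\tau|\le k$. For each non-root node $\tau$, choose independently a unit vector $u_\tau$ with uniformly random entries $\pm b^{-1/2}$ on one block and zeros elsewhere. The block lies in level $|\tau|$ and is indexed by the last letter of $\tau$.

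Put $s_\tau(y)=u_\tau\cdot y/a_{|\tau|}$. Set $H_\tau=0$ at the leaves, and define recursively
$$X_{\tau j}=s_{\tau j}+3(m+1-j)+\gamma^2H_{\tau j},\qquad H_\tau=M(X_{\tau1},\dots,X_{\tau m}).$$
Every $H_\tau$ is convex and nonnegative, and depends only on the levels after $|\tau|$. Let $H=H_\emptyset$.

Define weights by $\pi_\emptyset=1$ and $\pi_{\tau j}=\pi_\tau\,\partial_jM(X_{\tau1},\dots,X_{\tau m})$. The weights at each depth sum to at most one, and the chain rule gives
$$\nabla H=\sum_{\tau\ne\emptyset}\pi_\tau a_{|\tau|}u_\tau .\tag{1}$$
Since $\nu_{|\tau|}(a_{|\tau|}u_\tau)=1$, we have $N(\nabla H)\le2m$.

**Lemma 5.**

1. *If $|s_{\tau'}|\le1/4$ at all proper descendants $\tau'$ of $\tau$, then $H_\tau\le4m$, and so $\gamma^2H_\tau\le1/2$.*
2. *If two families of scores satisfy $|X_\tau-X'_\tau|\le\varepsilon$ for $|\tau|\le l$, then their weights satisfy $\sum_{|\tau|=l}|\pi_\tau-\pi'_\tau|\le ml\varepsilon$.*
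3. *The function $H$ is $m^2$-smooth.*

*Proof.* Part 1 follows by induction from (M1) and $\frac14+3m+\frac12\le4m$. For part 2, by (M2) each additional level increases the sum by at most $m\varepsilon$.

For part 3, induction from the leaves gives $|X_\tau(y)-X_\tau(y')|\le2\|y-y'\|/a_{|\tau|}$, because $1+2\gamma\le2$. By part 2 and (1), level $l$ of $\nabla H$ is $2ml$-Lipschitz. Finally, $\sum_l2ml\le m^2$. $\square$

We next add a penalty on large coordinates and a quadratic term. Set
$$\eta=m^{-3},\qquad R=m^4,\qquad\sigma_0=m^{-8}.$$
For a coordinate $i$ in level $l$, write $\bar y_i=\sqrt b\,|y_i|/a_l$. Let $\varphi(0)=0$ and $\varphi'(t)=\min\{(t-R)_+,R\}$, and define
$$V(y)=\sum_la_l^2\sum_{i\in\text{level }l}\varphi(\bar y_i).$$
Then $V$ is convex and $b$-smooth, and
$$\partial_iV(y)=a_l\sqrt b\,\varphi'(\bar y_i)\operatorname{sign}(y_i).\tag{2}$$

Let $z=-4m\sum_{j=1}^mu_j$, where the sum runs over the children of the root. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. With $Z=C'm^{32}$ for a large absolute constant $C'$, define
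$$U(y)=H(y)+V(y)-\sigma_0z\cdot y,\qquad F(y)=\tfrac{\sigma_0}2\|y\|^2+\chi(\|y\|/Z)\,U(y).$$
We abbreviate $\chi(\|y\|/Z)$ to $\chi$.

**Lemma 6.** *The function $F$ is $\frac{\sigma_0}2$-strongly convex and $2b$-smooth. On the ball of radius $a_k/\sqrt b$ about $z$ it equals $\frac{\sigma_0}2\|y-z\|^2$ plus a constant. Moreover,*
$$\nabla F(y)=(\sigma_0+\lambda(y))\,y+\chi\nabla U(y),\qquad\text{where }|\lambda(y)|\le\eta\sigma_0.\tag{3}$$

*Proof.* By (1) and (2), $\|\nabla U\|\le3+R\sqrt{bn}\le2m^{21}$. Also $0\le U(0)\le4m$, so $|U|\le3m^{21}Z$ on $\mathbb B_Z(0)$. The cutoff is radial and constant for $\|y\|\le Z/2$. Its first and second derivatives are $O(1/Z)$ and $O(1/Z^2)$.

The product rule therefore gives (3) with $|\lambda|=O(m^{21}/Z)$. Almost everywhere it also gives
$$\nabla^2F=\sigma_0I+\chi\nabla^2U+E,\qquad\|E\|=O(m^{21}/Z).$$
For large $C'$, both errors are at most $m^{-11}=\eta\sigma_0$. Since $0\preceq\nabla^2U\preceq(b+m^2)I$, the curvature bounds follow.

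On the stated ball, $\chi=1$ and $\bar y_i\le4m+1\le R$, so $V=0$. There we also have $|s_\tau|\le\frac14$ for $|\tau|\ge2$, and $s_j\le-4m+\frac14$ at depth one. Lemma 5 gives $X_j\le-m+\frac34<0$ for all $j$, so $H=0$. $\square$

### 5.2 Answering the queries

List the non-root nodes as $\tau_1,\dots,\tau_Q$ in post-order. That is, each node follows its descendants, and sibling subtrees appear in increasing order. Then $m^k\le Q\le2m^k$, and $\tau_Q$ is the last child of the root.

A level of $y$ is *tame* if $\bar y_i\le2R$ for all its coordinates. The point $y$ is tame if all its levels are. The answer to the $t$th query $y$ is
$$g=\begin{cases}\nabla\tilde H(y)+\nabla V(y)&\text{if $y$ is tame,}\\ \sigma_0y+\chi\nabla V(y)&\text{otherwise,}\end{cases}$$
where $\tilde H$ is obtained from $H$ by replacing $u_{\tau_{t+1}},\dots,u_{\tau_Q}$ with zero. The $t$th query of a deterministic strategy thus depends only on $u_{\tau_1},\dots,u_{\tau_{t-1}}$.

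**Lemma 7.** *With probability at least $3/4$, both of the following hold.*

- **(E1)** *$|u_\tau\cdot u_{\tau'}|\le\eta$ for all $\tau\ne\tau'$.*
- **(E2)** *For all $t\le t'$, if level $|\tau_{t'}|$ of the $t$th query $y$ is tame, then $|s_{\tau_{t'}}(y)|\le\eta$.*

*Proof.* In (E2), the vector $u_{\tau_{t'}}$ is independent of $y$. Given $y$, the quantity $s_{\tau_{t'}}(y)$ is a sum of $b$ independent symmetric terms, each bounded by $2R/b$. Hoeffding's inequality bounds the failure probability by $2e^{-\eta^2b/(8R^2)}=2e^{-m^2/8}$. The same bound holds for each pair in (E1). There are $Q^2\le4m^{2k}$ events in total, and $8m^{2k}e^{-m^2/8}\le\frac14$ since $m\ge52^k$. $\square$

The next lemma is the central step. The strategy might try to cancel the gradient of an unsolved copy, using pieces it has already discovered or the penalty $V$. Inequality (6) shows that it cannot.

**Lemma 8.** *If (E1) and (E2) hold, every answer is accurate for the gradient of $F$.*

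*Proof.* Let $y$ be the $t$th query and $g$ its answer.

*Queries that are not tame.* The vectors $y$ and $\nabla V(y)$ agree in sign, so $N(g)=N(\sigma_0y)+\chi N(\nabla V)$. If $\|y\|\le Z/2$, the second term is at least $R$ by (2). Otherwise the first term is at least $\sigma_0Z/(2\sqrt b)\ge R$. We also have $N(\sigma_0z)=4m^2\sigma_0W\le1$. By (3),
$$N(\nabla F-g)\le\eta N(\sigma_0y)+2m+1\le(\eta+3m/R)N(g)\le\tfrac\delta8N(g).$$
Hence $N(g)\le2N(\nabla F)$, and $g$ is accurate.

*Tame queries: the withheld part.* Now $\|y\|\le3R\sqrt m<Z/2$. Thus $\nabla F=G+\sigma_0(y-z)$, where $G=\nabla H+\nabla V$. Both $y$ and $z$ are tame, and a tame vector has $\nu_l\le2mR$ for every $l$. Therefore
$$N(\nabla F-G)\le8m\eta.\tag{4}$$

Let $\omega_l$, for $0\le l\le|\tau_t|$, be the node at depth $l$ on the path from the root to $\tau_t$. Consider $l<|\tau_t|$, and write $\omega_{l+1}=\omega_lj$. This node does not precede $\tau_t$, so (E2) gives
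$$X_{\omega_lj}\ge3(m+1-j)-\tfrac14\ge1.$$
For $j'>j$, the entire subtree of $\omega_lj'$ follows $\tau_t$. By (E2) and Lemma 5,
$$X_{\omega_lj'}\le3(m-j)+\tfrac34\le X_{\omega_lj}-2 .$$
By (M3), these subtrees have weight zero, and the weights of the children of $\omega_l$ sum to $\pi_{\omega_l}$. In particular, the only nodes after $\tau_t$ that can contribute to (1) are its proper ancestors.

Passing from $H$ to $\tilde H$ changes each $s_\tau(y)$ by at most $\eta$. By (M2) and induction, it changes each score by at most $2\eta$. Part 2 of Lemma 5 and (1) now give
$$N(G-g)\le\sum_{1\le l<|\tau_t|}W^l\pi_{\omega_l}+4km^2\eta.\tag{5}$$

*Tame queries: no cancellation.* We claim that for $0\le l<|\tau_t|$,
$$\pi_{\omega_l}\le3\sum_{l'>l}\nu_{l'}(G)+5\eta.\tag{6}$$
Let $y^{>l}$ be $y$ with its first $l$ levels set to zero. Put $\bar u=\sum_{j=1}^mu_{\omega_lj}$, and consider the test direction
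$$e=y^{>l}+Ra_{l+1}\bar u .$$
Its coordinates in a level $l'>l$ have absolute value at most $3Ra_{l'}/\sqrt b$. Hence
$$G\cdot e\le3R\sum_{l'>l}a_{l'}^2\nu_{l'}(G)\le3Ra_{l+1}^2\sum_{l'>l}\nu_{l'}(G).$$

We bound $G\cdot e$ from below in three parts. First, if $\partial_iV\ne0$ in a level after $l$, then $\bar y_i>R$, so $e_i$ has the sign of $y_i$. Thus $\nabla V\cdot e\ge0$.

Second, the chain rule, convexity and Lemma 5 give
$$\nabla H\cdot y^{>l}=a_{l+1}^2\sum_{|\tau|=l}\pi_\tau\nabla H_\tau(y)\cdot y\ \ge\ a_{l+1}^2\sum_{|\tau|=l}\pi_\tau\big(H_\tau(y)-H_\tau(0)\big)\ \ge\ -4ma_{l+1}^2 .$$

Third, $u_\tau\cdot\bar u=1$ for every child $\tau$ of $\omega_l$. Any other node $\tau$ at depth $l+1$ shares its block with exactly one such child, so $u_\tau\cdot\bar u\ge-\eta$ by (E1). By (1),
$$\nabla H\cdot\bar u\ge a_{l+1}(\pi_{\omega_l}-\eta).$$

Together these give $G\cdot e\ge Ra_{l+1}^2(\pi_{\omega_l}-\eta-4m/R)$. Since $m/R=\eta$, this proves (6).

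*Tame queries: conclusion.* For $l=0$, inequality (6) gives $1\le3N(G)/W+5\eta$, so $N(G)\ge1$. For $l\ge1$, multiply (6) by $W^l$ and sum, using $\sum_{l<l'}W^l\le W^{l'}/(W-1)$. Combining the result with (4) and (5),
$$N(\nabla F-g)\le\frac{3N(G)}{W-1}+(4km^2+18m)\eta\le\Big(\frac3{W-1}+\frac{5k}m\Big)N(G)\le\frac\delta8N(G).$$
By (4) we have $N(G)\le2N(\nabla F)$, so $g$ is accurate. $\square$

*Proof of Lemma 4.* Set
$$\phi(y)=\frac{F(Zy)}{\sigma_0Z^2},\qquad\zeta=\frac zZ,\qquad q=\frac{a_k}{Z\sqrt b},\qquad d=\frac1{Z\sqrt b},$$
and rescale the answers accordingly. Part 1 follows from Lemma 6. Lemmas 7 and 8 give the accuracy claim in part 2.

For the distance claim, suppose that a query, before rescaling, satisfies $\|y-z\|\le b^{-1/2}$. Then its first level is tame and $s_{\tau_Q}(y)\le-4m+1$. This contradicts (E2). $\square$

## 6 Lower Bound

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\delta\in(0,1]$ and $\kappa,\mu\ge2$, put*
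$$\Lambda=\kappa\mu^2,\qquad\Gamma=\exp\Big(C\sqrt{\log\Lambda\cdot\log(2/\delta)}\Big),$$
*and suppose that $\kappa,\mu\ge\Gamma$. Then there is a box $\mathcal P$, centered at the origin, of dimension at most $\Gamma$ and with $\mu(\mathcal P)\le\mu$, for which the following holds.*

*For every randomized algorithm making $T$ queries, there are a $\frac12$-strongly convex, $\frac\kappa2$-smooth function $f$ with $f(0)-f^*\le1$, and a $\delta$-gradient oracle for $f$, such that with probability at least $1/2$ the output $\hat x$ satisfies*
$$f(\hat x)-f^*\ge\frac1\Gamma\exp\left(-\frac{\Gamma\,T}{\kappa\mu^2}\right).$$

In particular, error below $\epsilon\le\Gamma^{-2}$ requires $T\ge\frac{\Lambda}{2\Gamma}\log(1/\epsilon)$. For fixed $\delta<1$, this matches Theorem 1 up to a factor $\Gamma^{O(1)}=\Lambda^{o(1)}$.

To obtain the factor $\log(1/\epsilon)$, we plant smaller copies of $\phi$ inside one another. Keep the notation of Section 5 and put $A=W/\gamma$. Let $\mathcal P'$ be the centered box with half-width $2A^{l-1}$ in level $l$. Then $\|\cdot\|_{\mathcal P'}$ is a multiple of $N$. Since $\mathcal P'\supseteq\mathbb B_2(0)$, we have $\operatorname{gap}(y)\ge\frac14\|\nabla f(y)\|_{\mathcal P'}$ for $\|y\|\le1$. An accurate answer at such a point is therefore a valid answer of a $\delta$-gradient oracle.

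**Lemma 9.** *For every randomized algorithm making $T$ queries over $\mathcal P'$, there are a function $f$ and a $\delta$-gradient oracle on which its error is at least $\frac14d^2q^{2\lfloor2T/Q\rfloor}$ with probability at least $1/2$. The function is $\frac12$-strongly convex and $L$-smooth, equals $\frac12\|y\|^2$ outside $\mathbb B_1(0)$, has its minimizer in $\mathbb B_1(0)$, and satisfies $f(0)-f^*\le1$.*

*Proof.* Let $S=\lfloor2T/Q\rfloor+1$, and take independent copies $(\phi_s,\zeta_s)$, $0\le s<S$, from Lemma 4. Start from $z_0=0$ and $f_0=\frac12\|y\|^2$, and define
$$z_{s+1}=z_s+q^s\zeta_s,\qquad f_{s+1}(y)=f_s(y)+q^{2s}\phi_s\Big(\frac{y-z_s}{q^s}\Big)-\frac12\|y-z_s\|^2 .$$
The balls $B_s=\mathbb B_{q^s}(z_s)$ are nested. By induction, $f_s$ equals $\frac12\|y-z_s\|^2$ plus a constant on $B_s$. Hence $f_{s+1}$ equals $f_s$ outside $B_s$, and is a rescaled copy of $\phi_s$ plus a constant on $B_s$.

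It follows that $f=f_S$ has a Lipschitz gradient, with Hessian between $\frac12I$ and $LI$ almost everywhere. Its minimizer is $z_S$. For a unit vector $e$, convexity gives $f(0)\le\frac12(f(e)+f(-e))=\frac12$. Averaging the tangent planes at $\pm e$ gives $f\ge-\frac12$. Thus $f(0)-f^*\le1$.

The oracle works in stages. In stage $s<S$, it passes $w=(y-z_s)/q^s$ to the rule for $\phi_s$ and obtains $g$. It *accepts* the query $y$ if $g$ is accurate for $\nabla\phi_s(w)$ and $w\notin\mathbb B_d(\zeta_s)$. It then returns $q^sg$ if $y\in B_s$, and $\nabla f_s(y)=\nabla f(y)$ otherwise. An accepted query lies outside $B_{s+1}$, so both answers are valid.

A stage ends after $Q$ acceptances or at its first rejection. A rejected query is passed, unanswered, to the next stage. Stage $S$ returns exact gradients.

Fix the random bits of the algorithm. Regard its output as query $T+1$, repeated indefinitely. Everything it has seen before stage $s$ is determined by the copies with index less than $s$. Lemma 4 therefore shows that stage $s$ accepts $Q$ queries with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$, at least $S/2$ stages do so. Since $QS/2>T$, the output is then accepted in some stage $s<S$.

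If $s=S-1$, acceptance puts the output outside $\mathbb B_{dq^{S-1}}(z_S)$. If $s<S-1$, the output lies outside $B_{S-1}$, which contains that ball. In either case, strong convexity gives the stated error. Averaging over the random bits, we may fix one outcome of the copies for which this happens with probability at least $1/2$. $\square$

*Proof of Theorem 3.* We divide the ill-conditioning between the function and the box by a change of variables. For $K\in[1,A]$, substitute $y^{(l)}=K^{l-1}x^{(l)}$. The notion of a $\delta$-gradient oracle is invariant under invertible linear maps. In the variable $x$, the function of Lemma 9 is $\frac12$-strongly convex and $LK^{2(k-1)}$-smooth. The box becomes a box $\mathcal P$ with shortest side $4$ and
$$\mu(\mathcal P)\le\sqrt n\,(A/K)^{k-1}.$$

Let $k$ be the largest integer with $W^{k(k+44)}\le\Lambda$. The hypothesis implies $\log\Lambda\ge C^2\log(2/\delta)$, and $\log W\le6\log(2/\delta)$, so $k\ge2$ for large $C$. By the choice of $k$,
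$$m^{k+44}\le\Lambda\le m^{k+69},\qquad\log m\le\sqrt{\log\Lambda\cdot\log W}.$$
Thus $\Gamma$ exceeds any prescribed fixed power of $m$ once $C$ is large. In particular, $n\le\Gamma$, $\kappa\ge2L$ and $\mu\ge\sqrt n$.

We have $A^{2(k-1)}=(8W^2m)^{k-1}\le m^{k+2}$ and $2Ln\le m^{42}$, so $2LnA^{2(k-1)}\le\Lambda$. Choose $K$ so that
$$K^{k-1}=\min\Big\{A^{k-1},\sqrt{\kappa/(2L)}\Big\}.$$
Then the function is $\frac\kappa2$-smooth, and $\mu(\mathcal P)^2\le\max\{n,\Lambda/\kappa\}\le\mu^2$.

Finally, $Q\ge m^k\ge\Lambda/m^{69}$. The error in Lemma 9 is therefore at least
$$\frac{d^2}4\exp\left(-\frac{4m^{69}\log(1/q)\,T}{\Lambda}\right).$$
Both $4/d^2$ and $4m^{69}\log(1/q)$ are $m^{O(1)}$, and hence at most $\Gamma$. $\square$

### 6.1 Smooth convex optimization over the cube

The $O(1/T)$ guarantee of the basic conditional gradient method survives approximate vertices [13]. It is nearly optimal long after the number of queries has passed the dimension.

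**Corollary 1.** *Fix $\delta\in(0,1]$. For every $T$ there are $\beta$ and $n=\exp(O(\sqrt{\log T}))$ with the following property. Any randomized algorithm making $T$ queries to a $\delta$-gradient oracle over $[-2,2]^n$ has error at least $\beta D^2/T^{1+o(1)}$, with probability at least $1/2$, for some $\beta$-smooth convex function and some such oracle.*

*Proof.* Take the least $k\ge2$ with $W^{k^2}>2T$, and use $K=A$ in the change of variables above. The box becomes $[-2,2]^n$. We have $m=\exp(O(\sqrt{\log T}))$, $Q>2T$, and
$$\beta D^2=16nLA^{2(k-1)}=T^{1+o(1)}.$$
Lemma 9 gives error at least $d^2/4=T^{-o(1)}$. $\square$

### 6.2 Black-box local linear optimization oracles

We return to Algorithm 2 of [8], which sees the objective only through an LLOO. The next result involves no perturbation of the gradient: the freedom that an LLOO has in choosing its answer is enough.

**Corollary 2.** *Let $\kappa$ and $\mu=\rho/2$ satisfy the hypotheses of Theorem 3 with $\delta=1/4$, and let $r_{\max}>0$. There is a box of dimension at most $\Gamma$ on which the conclusion of Theorem 3 holds for algorithms that query a $1$-LLOO with parameter $\rho$ at radii at most $r_{\max}$. Such algorithms need $(\kappa\rho^2)^{1-o(1)}\log(1/\epsilon)$ queries for error below $\epsilon\le\Gamma^{-2}$.*

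*Proof.* Let $\mathcal P$ be the box of Theorem 3, so that $\mathbb B_2(0)\subseteq\mathcal P\subseteq\mathbb B_\rho(0)$. We use the larger domain $(1+r_{\max})\mathcal P$, and simulate each query $(x,r)$ with at most one gradient query over $\mathcal P$.

If $x\notin\mathcal P$, then near $x$ the hard function is a fixed, known quadratic. We return an exact solution of the local linear problem.

If $x\in\mathcal P$, let $c=\nabla f(x)$, query the $\frac14$-gradient oracle, and let $v$ minimize its answer over $\mathcal P$. Since $\operatorname{gap}(x)\le\|c\|_{\mathcal P}$,
$$c\cdot v\le-\tfrac12\|c\|_{\mathcal P}+\tfrac14\|c\|_{\mathcal P}\le-\|c\|.$$
The point $p=x+rv$ lies in the larger domain and satisfies $\|p-x\|\le\rho r$. It also satisfies $c\cdot p\le c\cdot y$ for every $y\in\mathbb B_r(x)$, so it is a valid answer.

An output outside $\mathcal P$ is at distance at least $1$ from the minimizer, and so has error at least $1/4$. Outputs in $\mathcal P$ are covered by Theorem 3. $\square$

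On these instances, Algorithm 1 started from $x_1=0$ with $C_1=1$ uses only radii at most $2$. Corollary 2 therefore matches its guarantee up to a factor $(\kappa\rho^2)^{o(1)}$.
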